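# A short proof of asymptotic stability for generalized Nash equilibrium seeking in population games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martinez-Piazuelo, Quijano and Ocampo-Martinez coupled impartial pairwise comparison dynamics with a payoff dynamics model for affine equality and smooth convex inequality constraints. Under a Slater condition and a rank condition, they proved that the equilibria set is locally asymptotically stable for every continuously differentiable stable game. We give a short, self-contained proof under the same hypotheses. It keeps their Lyapunov function, but rests on one summation identity and one convexity inequality. It needs no fixed-point theorem, Karush-Kuhn-Tucker theorem, duality theory, or Hessian computation. The argument also gives global convergence when all rate functions are the positive part. An example shows that global convergence can fail for other admissible rates.

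*Key words:* Game theory; Evolutionary dynamics models; Payoff dynamics models; Lyapunov stability.

## 1 Introduction

Population games describe many agents who repeatedly revise their strategies in response to payoffs (Sandholm 2010). If the game is stable and the revisions follow an impartial pairwise comparison protocol, the society approaches the set of Nash equilibria (Hofbauer & Sandholm 2009). When the society must also satisfy coupled constraints, the target becomes a generalized Nash equilibrium (GNE).

Martinez-Piazuelo et al. (2022a), called the original paper below, reach this target by letting dynamic multipliers modify the payoffs. Their main result, Theorem 3, is the asymptotic stability of the resulting equilibria set. Its proof has two parts. The first shows that the set is nonempty and compact, through an existence theorem for variational inequalities, the Karush-Kuhn-Tucker (KKT) theorem, and strong duality. The second computes the partial derivatives of a Lyapunov function, cancels cross terms, and appeals to earlier results on stable games and to the theorems of Lyapunov and LaSalle.

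*Contributions:* We prove the same theorem, including nonemptiness and compactness, from calculus and the basic theory of ordinary differential equations. Three changes make this possible.

1. Strategies and multipliers are treated as nodes of one flow network. A single identity then characterizes the equilibria and differentiates the Lyapunov function in one line.
2. The tangent inequality for the constraints supplies both the monotonicity needed in that derivative and a bound on all multipliers. It replaces the Jacobian and Hessian calculations and the duality argument.
3. Existence of an equilibrium follows from the convergence argument, which is needed anyway. The equilibria set does not depend on the rate functions, so one bounded solution for one choice of rates suffices. This replaces the variational inequality and KKT arguments.

*Related work:* The Lyapunov function is that of the original paper, which builds on Smith (1984) and Hofbauer & Sandholm (2009). The comparison between strategies in Section 8.4 comes from the latter. Splitting the derivative into a state term and a payoff term is the idea behind δ-passivity (Fox & Shamma 2013, Park et al. 2019, Arcak & Martins 2021); see also Zusai (2018). The limit-point argument is that of LaSalle (1960), and the original paper also ends it by excluding drifting multipliers.

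Multipliers already appear as strategies, next to a null strategy, in Martinez-Piazuelo et al. (2020). That work treats potential games with inequality constraints and a dual population of fixed mass. Martinez-Piazuelo et al. (2022b) treat equality constraints. Monotonicity of primal-dual maps is classical (Rockafellar 1970), as is bounding multipliers and dual iterates by a Slater point (see Nedić & Ozdaglar 2009). Obtaining an equilibrium as a limit point is familiar on compact state spaces; see, for instance, Jeng & Martins (2026). All of these ingredients are proved below in the form needed. The original proof is the only earlier proof of the full theorem that we know of.

Sections 2 and 3 give the model and the problem, and Section 4 introduces the network. Section 5 states the results, Section 6 gives an example, and Section 7 concludes. The proofs are collected in Section 8.

*Notations:* We write $[s]_+=\max(s,0)$. The Euclidean norm is $\|\cdot\|$, the associated distance is $\operatorname{dist}$, and $\|\cdot\|_1$ is the $1$-norm. Tuples of vectors are stacked into columns.

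## 2 Population games and evolutionary dynamics

### 2.1 Population games

Population $k\in\{1,\dots,N\}$ has mass $m^k>0$ and a finite strategy set $\mathcal S^k$. The mass playing $i\in\mathcal S^k$ is $x_i^k$. With $n=\sum_k|\mathcal S^k|$, the states of the society form the compact convex set

$$\Delta=\Big\{x\in\mathbb R^n_{\ge0}:\ \sum_{i\in\mathcal S^k}x_i^k=m^k\ \text{ for all }k\Big\}.$$

We abbreviate these mass equations as $A_\Delta x=m$. A game is a map $f:\mathbb R^n_{\ge0}\to\mathbb R^n$.

**Definition 1** *The game $f$ is stable if $(x-y)^\top(f(x)-f(y))\le0$ for all $x,y\in\Delta$.* □

### 2.2 Evolutionary dynamics

**Definition 2** *A rate function is a locally Lipschitz map $r:\mathbb R\to\mathbb R_{\ge0}$ such that $r(s)>0$ exactly when $s>0$.* □

Given payoffs $p\in\mathbb R^n$ and rate functions $\phi_j^k$, the impartial pairwise comparison evolutionary dynamics model (EDM) is

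$$\dot x_i^k=\sum_{j\in\mathcal S^k}\Big(x_j^k\,\phi_i^k(p_i^k-p_j^k)-x_i^k\,\phi_j^k(p_j^k-p_i^k)\Big).\tag{1}$$

## 3 Problem statement

The constraints define the set $\mathcal X=\{x\in\mathbb R^n_{\ge0}:h(x)=0,\ g(x)\le0\}$. Here $h(x)=Ax-b$ has $C_=$ components and $g$ has $C_\le$ components, and either number may be zero. A point $x\in\Delta\cap\mathcal X$ is a GNE if $(y-x)^\top f(x)\le0$ for all $y\in\Delta\cap\mathcal X$. We keep the hypotheses of the original paper.

**Standing Assumption 1**

*(a) Some $\tilde x\in\Delta$ with positive entries satisfies $h(\tilde x)=0$ and $g_q(\tilde x)<0$ for all $q$.*

*(b) The matrix obtained by stacking $A$ and $A_\Delta$ has full row rank.*

*(c) Each $g_q:\mathbb R^n_{\ge0}\to\mathbb R$ is convex and twice continuously differentiable.* □

Write $c=(h,g)$, let $u=(\mu,\lambda)$ be the corresponding multipliers, and let $z=(x,u)$. For rate functions $\vartheta_l^\pm$ and $\theta_q^\pm$, the payoff dynamics model (PDM) is

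$$\begin{aligned}
p&=f(x)-\mathrm Dc(x)^\top u,\\
\dot\mu_l&=\vartheta_l^+(h_l(x))-\vartheta_l^-(-h_l(x)),\\
\dot\lambda_q&=\theta_q^+(g_q(x))-\lambda_q\,\theta_q^-(-g_q(x)).
\end{aligned}\tag{2}$$

The state space is $Z=\Delta\times\mathbb R^{C_=}\times\mathbb R^{C_\le}_{\ge0}$. By a solution we mean a maximal forward solution of (1)-(2) that starts in $Z$.

**Lemma 1** *If $f$ is locally Lipschitz, a unique solution starts at each point of $Z$, and it remains in $Z$.* □

The set under study is

$$\mathcal E=\Big\{z\in Z:\ x\in\mathcal X,\quad \lambda_qg_q(x)=0\ \ \forall q,\quad x_i^k>0\Rightarrow p_i^k=\max_{j\in\mathcal S^k}p_j^k\ \ \forall i,k\Big\}.\tag{3}$$

No rate function appears in (3). As in the original paper, asymptotic stability is local and relative to $Z$.

**Definition 3** *A nonempty compact set $\mathcal E\subseteq Z$ is asymptotically stable if, for every $\rho>0$, it has a neighborhood in $Z$ from which all solutions exist for all $t\ge0$, remain within distance $\rho$ of $\mathcal E$, and satisfy $\operatorname{dist}(z(t),\mathcal E)\to0$.* □

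## 4 Proposed approach

Take one node for each coordinate of $z$, and add a ground node $0$. The payoffs of the coordinate nodes are the entries of

$$F(z)=(p,\ h(x),\ g(x)).$$

Each arc $e$ has a weight $w_e$ and a rate function $r_e$, listed in the table below. For an arc $e$ from $\alpha$ to $\beta$ and a vector $\xi$ indexed like $z$, put $\delta_e\xi=\xi_\beta-\xi_\alpha$, with the convention $\xi_0=0$.

| Arc $e$ | Weight $w_e$ | Rate $r_e$ | Gain $\delta_eF$ |
|---|---|---|---|
| $x_i^k\to x_j^k$, for $i,j\in\mathcal S^k$ | $x_i^k$ | $\phi_j^k$ | $p_j^k-p_i^k$ |
| $\lambda_q\to0$ | $\lambda_q$ | $\theta_q^-$ | $-g_q(x)$ |
| $0\to\lambda_q$ | $1$ | $\theta_q^+$ | $g_q(x)$ |
| $\mu_l\to0$ | $1$ | $\vartheta_l^-$ | $-h_l(x)$ |
| $0\to\mu_l$ | $1$ | $\vartheta_l^+$ | $h_l(x)$ |

We call the arcs in the first two rows *proportional*, since their weight is the coordinate they leave. The flow on an arc is $J_e=w_e\,r_e(\delta_eF)\ge0$. The arc is *active* if $J_e>0$, that is, if both its weight and its gain are positive.

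Equations (1)-(2) say that each coordinate changes by its inflow minus its outflow. Hence

$$\xi^\top\dot z=\sum_eJ_e\,\delta_e\xi\qquad\text{for every vector }\xi.\tag{4}$$

In this notation, the Lyapunov function of the original paper is

$$V(z)=\sum_ew_e\,R_e(\delta_eF(z))\ \ge 0,\qquad R_e(s)=\int_0^sr_e(\tau)\,d\tau.\tag{5}$$

Each $R_e$ is nondecreasing, zero on $(-\infty,0]$, and positive on $(0,\infty)$.

**Lemma 2** *For $z\in Z$, the following are equivalent: $z\in\mathcal E$; no arc is active; $V(z)=0$; $\dot z=0$.* □

## 5 Analysis of the EDM-PDM system

We first record two consequences of convexity. They involve the best-response gap

$$G(z)=\max_{y\in\Delta}\,(y-x)^\top p=\sum_k\sum_{i\in\mathcal S^k}x_i^k\Big(\max_{j\in\mathcal S^k}p_j^k-p_i^k\Big).\tag{6}$$

**Lemma 3** *Let $f$ be a continuous stable game. There are constants $\varepsilon>0$ and $M\ge0$ such that, for all $z,z'\in Z$,*

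$$(z'-z)^\top\big(F(z')-F(z)\big)\le0,\tag{7}$$

$$\varepsilon\|u\|+u^\top c(x)\le M+G(z).\tag{8}$$

□

Inequality (7) determines the behavior of bounded solutions.

**Lemma 4** *Let $f$ be a continuously differentiable stable game. Then $V$ is nonincreasing along every solution. If a solution is bounded, then it exists for all $t\ge0$, the set $\mathcal E$ is nonempty, and $\operatorname{dist}(z(t),\mathcal E)\to0$.* □

Inequality (8) supplies a bounded solution and bounds $\mathcal E$. This gives the main result, whose first assertion contains Theorem 3 of the original paper.

**Theorem 1** *Let Standing Assumption 1 hold, and let $f$ be a continuously differentiable stable game. For every choice of rate functions, $\mathcal E$ is nonempty, compact, and asymptotically stable under (1)-(2). If all rate functions equal $[\cdot]_+$, then, in addition, every solution converges to $\mathcal E$.* □

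The link with the GNE problem is Theorem 2 of the original paper. There it is a step toward the stability theorem, whereas here it is a consequence.

**Corollary 1** *Let Standing Assumption 1 hold, and let $f$ be any game. A point $x^*$ is a GNE if and only if $(x^*,u)\in\mathcal E$ for some $u$.* □

**Remark 1** *Theorem 1 remains true if the smoothness hypotheses are weakened to local Lipschitz continuity of $f$ and of each $\nabla g_q$. In that case $F$ and $V$ are locally Lipschitz in time along solutions, so (10) below holds almost everywhere, and $V$ is still nonincreasing. If $V$ is constant, the proportional arcs have zero flow almost everywhere, hence everywhere by continuity. The rest of the proof is unchanged.* □

## 6 An illustrative example

The first assertion of Theorem 1 cannot be made global. Take one population of unit mass with two strategies, the game $f=0$, and the single constraint $h(x)=x_1-\tfrac12$. Let $\vartheta^\pm=[\cdot]_+$ and $\phi_1=\phi_2=\phi$. All hypotheses hold, and the system is

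$$\dot x_1=(1-x_1)\phi(-\mu)-x_1\phi(\mu),\qquad\dot\mu=x_1-\tfrac12.$$

Its only equilibrium is $(x_1,\mu)=(\tfrac12,0)$. For $\phi=[\cdot]_+$, every solution converges to it by Theorem 1.

Now take $\phi(s)=[s]_+\exp(-s)$ and start at $(x_1,\mu)=(1,5)$. On any interval $[0,T]$ where $x_1\ge\tfrac34$, we have $\dot\mu\ge\tfrac14$, and so $-\dot x_1\le\phi(\mu)\le4\phi(\mu)\dot\mu$. Integration gives

$$1-x_1(T)\le4\int_5^\infty s\exp(-s)\,ds=24\exp(-5)<\tfrac14.$$

Thus $x_1$ never falls to $\tfrac34$, and $\mu(t)\to\infty$.

## 7 Concluding remarks

The stability theorem follows from the flow identity (4) and the convexity inequality (9) below. The same two facts give the existence of equilibria and of multipliers, so no separate optimization theory is needed. The original paper also proves existence for continuous games that are not stable. That auxiliary result is not needed for the stability theorem, and we do not recover it. It would be of interest to characterize the rate functions that give global convergence.

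## 8 Proofs

We use the following standard facts about a locally Lipschitz vector field on Euclidean space. Maximal solutions exist, are unique, and depend continuously on the initial point. Those that are bounded in forward time exist for all $t\ge0$.

### 8.1 Proof of Lemma 1

Replace $x$ and $\lambda$ by their positive parts on the right-hand sides of (1)-(2). This gives a locally Lipschitz field on the whole space that agrees with the given one on $Z$. A coordinate $x_i^k$ or $\lambda_q$ has nonnegative derivative whenever it is nonpositive, so it cannot become negative. The terms of (1) cancel when summed over $i$, so the masses are conserved. ■

### 8.2 Proof of Lemma 2

The arcs in the first row of the table are all inactive exactly when every strategy in use has maximal payoff. Those in the last three rows are all inactive exactly when $g(x)\le0$ and $h(x)=0$. Given this, those in the second row are all inactive exactly when $\lambda_qg_q(x)=0$ for all $q$. So $z\in\mathcal E$ if and only if no arc is active, which by (5) is equivalent to $V(z)=0$.

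If no arc is active, then $\dot z=0$. Otherwise (4) gives $F^\top\dot z=\sum_eJ_e\,\delta_eF>0$, so $\dot z\ne0$. ■

### 8.3 Proof of Lemma 3

Let $z=(x,u)\in Z$. The function $u^\top c(\cdot)$ is convex, because $h$ is affine and $\lambda\ge0$. It therefore lies above its tangent at $x$, which by (2) means

$$(y-x)^\top p\ \ge\ (y-x)^\top f(x)+u^\top c(x)-u^\top c(y)\qquad\text{for all }y\in\Delta.\tag{9}$$

*(Inequality (7))* Let $z'=(y,v)\in Z$. Adding $(v-u)^\top c(x)$ to both sides of (9) gives

$$(z'-z)^\top F(z)\ge(y-x)^\top f(x)+v^\top c(x)-u^\top c(y).$$

Add the same inequality with $z$ and $z'$ exchanged. The terms in $c$ cancel, leaving

$$(z'-z)^\top\big(F(z)-F(z')\big)\ge(y-x)^\top\big(f(x)-f(y)\big)\ge0.$$

*(Inequality (8))* For each sign vector $\sigma\in\{-1,1\}^{C_=}$, the rank condition gives a vector $d_\sigma$ with $Ad_\sigma=\sigma$ and $A_\Delta d_\sigma=0$. (If $C_==0$, use the single vector $d_\sigma=0$.) By Standing Assumption 1(a), for small enough $\varepsilon>0$ the finitely many points $y_\sigma=\tilde x-\varepsilon d_\sigma$ satisfy

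$$y_\sigma\in\Delta,\qquad h(y_\sigma)=-\varepsilon\sigma,\qquad g_q(y_\sigma)\le-\varepsilon\ \text{ for all }q.$$

Given $u$, choose $\sigma$ with $\sigma_l\mu_l=|\mu_l|$ for all $l$. Then $-u^\top c(y_\sigma)\ge\varepsilon\|u\|_1\ge\varepsilon\|u\|$. Taking $y=y_\sigma$ in (9) gives (8) with $M=\max_{x,y\in\Delta}(x-y)^\top f(x)$. ■

### 8.4 Proof of Lemma 4

*(Decrease of $V$)* Apply (7) to $z(t)$ and $z(t+s)$, divide by $s^2$, and let $s\downarrow0$. This gives $\dot F^\top\dot z\le0$.

For each node $\alpha$, let $\gamma_\alpha$ be the sum of $R_e(\delta_eF)$ over the proportional arcs leaving $\alpha$. In particular, $\gamma$ vanishes at the ground node and at the nodes $\mu_l$. The product rule and two uses of (4) give

$$\dot V=\sum_e\dot w_e\,R_e(\delta_eF)+\sum_eJ_e\,\delta_e\dot F=\gamma^\top\dot z+\dot F^\top\dot z\ \le\ \sum_eJ_e\,\delta_e\gamma.\tag{10}$$

Only active arcs contribute to the last sum, so let $e$ be active.

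- If $e$ is $x_i^k\to x_j^k$, then $p_j^k>p_i^k$. The value of $\gamma$ at $x_i^k$ is $\sum_{s\in\mathcal S^k}\int_0^{p_s^k-p_i^k}\phi_s^k(\tau)\,d\tau$. Replacing $p_i^k$ by $p_j^k$ increases no term, and turns the positive term $s=j$ into zero. Hence $\delta_e\gamma<0$.
- If $e$ is $\lambda_q\to0$, then $\delta_e\gamma=-R_e(\delta_eF)<0$.
- If $e$ is not proportional, then $\gamma$ vanishes at both of its ends. For $0\to\lambda_q$, this holds because $g_q(x)>0$.

Thus $\dot V\le0$, with strict inequality whenever a proportional arc is active.

*(Limit points)* A bounded solution exists for all $t\ge0$ and has a limit point. Let $\bar z=\lim_\nu z(t_\nu)\in Z$, with $t_\nu\to\infty$, be any such point. By continuous dependence, the solution from $\bar z$ is $\bar z(t)=\lim_\nu z(t_\nu+t)$. It is therefore bounded and defined for all $t\ge0$, and $V$ has the constant value $\lim_{s\to\infty}V(z(s))$ along it.

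Consequently no proportional arc is ever active along $\bar z(\cdot)$, so its $x$-component is constant. The flows on the other arcs depend only on $x$. Hence $\bar z(\cdot)$ has constant velocity, which must be zero because $\bar z(\cdot)$ is bounded. By Lemma 2, $\bar z\in\mathcal E$. Since $z(\cdot)$ is bounded and all its limit points lie in $\mathcal E$, we have $\operatorname{dist}(z(t),\mathcal E)\to0$. ■

### 8.5 Proof of Theorem 1

*(Compactness)* The set $\mathcal E$ is closed, being the zero set of the continuous function $V$ on $Z$. On $\mathcal E$ we have $G(z)=0$ and $u^\top c(x)=0$, so (8) gives $\|u\|\le M/\varepsilon$. As $\Delta$ is bounded, $\mathcal E$ is compact.

*(Global convergence and nonemptiness)* Suppose first that all rate functions equal $[\cdot]_+$, so that $R_e(s)=\tfrac12[s]_+^2$. Applying $s\le\tfrac12+\tfrac12s^2$ to each payoff difference in (6) gives

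$$G(z)\le\tfrac12\sum_km^k+V(z).$$

By Lemma 4, $G$ is therefore bounded along any solution. Moreover, (2) becomes

$$\dot\mu=h(x),\qquad\dot\lambda_q=g_q(x)+(1-\lambda_q)[-g_q(x)]_+.$$

Since $\lambda_q(1-\lambda_q)\le1$, inequality (8) yields

$$\frac{d}{dt}\,\frac{\|u\|^2}{2}\ \le\ u^\top c(x)+\|g(x)\|_1\ \le\ K-\varepsilon\|u\|,$$

where $K=M+\sup_tG(z(t))+\max_{y\in\Delta}\|g(y)\|_1$ is finite. Hence $\|u(t)\|\le\max(\|u(0)\|,K/\varepsilon)$, and every solution is bounded. By Lemma 4, $\mathcal E$ is nonempty and every solution converges to it.

Because (3) does not involve the rate functions, $\mathcal E$ is nonempty for every choice of them.

*(Asymptotic stability)* Now let the rate functions be arbitrary, and fix $\rho>0$. The set $\Sigma=\{z\in Z:\operatorname{dist}(z,\mathcal E)=\rho\}$ is compact and $V$ is positive on it. So $V\ge\kappa$ on $\Sigma$ for some $\kappa>0$. The set

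$$\{z\in Z:\ \operatorname{dist}(z,\mathcal E)<\rho,\ V(z)<\kappa\}$$

is a neighborhood of $\mathcal E$ in $Z$. A solution starting there cannot reach $\Sigma$, because $V$ is nonincreasing. It thus remains within distance $\rho$ of $\mathcal E$ and is bounded. By Lemma 4, it exists for all $t\ge0$ and converges to $\mathcal E$. ■

### 8.6 Proof of Corollary 1

*(Sufficiency)* Let $(x,u)\in\mathcal E$ and $y\in\Delta\cap\mathcal X$. Then $(y-x)^\top p\le0$, $u^\top c(x)=0$, and $u^\top c(y)\le0$. Inequality (9), which holds for any $f$, gives $(y-x)^\top f(x)\le0$. So $x$ is a GNE.

*(Necessity)* Let $x^*$ be a GNE of $f$. The game $\hat f(x)=f(x^*)+x^*-x$ is smooth and stable, so by Theorem 1 its equilibria set contains a point $(x,u)$. By the first part, $x$ is a GNE of $\hat f$. Hence

$$0\ge(x^*-x)^\top\hat f(x)=(x^*-x)^\top f(x^*)+\|x^*-x\|^2\ge\|x^*-x\|^2.$$

Thus $x=x^*$. Since $\hat f(x^*)=f(x^*)$, the point $(x^*,u)$ also satisfies (3) for $f$. ■

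## References

Arcak, M. & Martins, N. C. (2021), 'Dissipativity tools for convergence to Nash equilibria in population games', *IEEE Transactions on Control of Network Systems* **8**(1), 39–50.

Fox, M. J. & Shamma, J. S. (2013), 'Population games, stable games, and passivity', *Games* **4**(4), 561–583.

Hofbauer, J. & Sandholm, W. H. (2009), 'Stable games and their dynamics', *Journal of Economic Theory* **144**(4), 1665–1693.

Jeng, T. & Martins, N. C. (2026), 'Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov', arXiv:2610.04086.

LaSalle, J. P. (1960), 'Some extensions of Liapunov's second method', *IRE Transactions on Circuit Theory* **7**(4), 520–527.

Martinez-Piazuelo, J., Quijano, N. & Ocampo-Martinez, C. (2020), 'Primal-dual evolutionary dynamics for constrained population games', arXiv:2008.09089.

Martinez-Piazuelo, J., Quijano, N. & Ocampo-Martinez, C. (2022a), 'A payoff dynamics model for generalized Nash equilibrium seeking in population games', *Automatica* **140**, 110227.

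Martinez-Piazuelo, J., Quijano, N. & Ocampo-Martinez, C. (2022b), 'A payoff dynamics model for equality-constrained population games', *IEEE Control Systems Letters* **6**, 530–535.

Nedić, A. & Ozdaglar, A. (2009), 'Approximate primal solutions and rate analysis for dual subgradient methods', *SIAM Journal on Optimization* **19**(4), 1757–1780.

Park, S., Martins, N. C. & Shamma, J. S. (2019), From population games to payoff dynamics models: A passivity-based approach, *in* 'Proceedings of the 58th IEEE Conference on Decision and Control (CDC)', pp. 6584–6601.

Rockafellar, R. T. (1970), Monotone operators associated with saddle-functions and minimax problems, *in* 'Nonlinear Functional Analysis', Proceedings of Symposia in Pure Mathematics **18**, Part 1, American Mathematical Society, pp. 241–250.

Sandholm, W. H. (2010), *Population games and evolutionary dynamics*, MIT Press.

Smith, M. J. (1984), 'The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov', *Transportation Science* **18**(3), 245–252.

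Zusai, D. (2018), 'Gains in evolutionary dynamics: A unifying and intuitive approach to linking static and dynamic stability', arXiv:1805.04898.
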